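\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}[defi]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lup}{\mathcal{L}_{\mathrm{up}}}
\newcommand{\Lw}{\mathcal{L}_{\mathrm{wbal}}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{sbal}}}
\newcommand{\Lun}{\mathcal{L}_{\mathrm{unbal}}}

\begin{document}

\title[Sharp Asymptotics for Leaf-Centric Tree Sources]{Sharp Asymptotics for Distinct Fringe Subtrees in Classes of Leaf-Centric Binary Tree Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

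\begin{abstract}
Seelbach Benkner, Lohrey and Wagner bounded the expectation of the number $F_n$ of distinct fringe subtrees for several classes of leaf-centric binary tree sources. We obtain asymptotic formulas for whole classes. If the split probabilities are eventually bounded away from one, then $F_n$ equals the number of fringe subtrees of probability below $1/n$, up to a mean error $\Oh(n\log\log n/\log n)$. If the splits have a regularly varying non-lattice limit with a fractional moment bound, and the source has a positive entropy rate, then $F_n$ satisfies a law of large numbers whose leading constant we determine. We also improve the order of the known bounds for weakly and strongly balanced sources, remove three side conditions from the bound for unbalanced sources, and gain an optimal factor of two in the entropy lower bound.
\end{abstract}

\maketitle

\section{Introduction}

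Every node of a rooted tree spans, together with its descendants, a \emph{fringe subtree}. Storing each fringe subtree only once turns the tree into its minimal directed acyclic graph (DAG). The number of distinct fringe subtrees therefore measures how well this standard compression method performs. We write $F_n$ for this number in a random ordered binary tree with $n$ leaves.

For uniformly random trees, Flajolet, Sipala and Steyaert \cite{FSS} found $\E(F_n)\sim 2\sqrt{\ln 4/\pi}\cdot n/\sqrt{\ln n}$. For random binary search trees, the order $n/\ln n$ is due to Flajolet, Gourdon and Mart\'inez \cite{FGM} and Devroye \cite{Dev}, and the leading constant $2.40712\ldots$ to Wagner \cite{Wag}.

Both models are \emph{leaf-centric binary tree sources} \cite{KYS,ZYK}. In such a source, a node with $m$ leaves below it passes $i$ of them to its left child with a prescribed probability $\sigma(i,m-i)$, independently of all other choices. Let $S_m$ be the smaller part of this split. Seelbach Benkner, Lohrey and Wagner \cite{SLW} proved bounds on $\E(F_n)$ for the following classes, where $\psi,\phi,\vartheta,\xi$ are decreasing functions and $0<\gamma<1/2$.
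\begin{itemize}
\item[(i)] \emph{Upper-bounded sources}, with $\sigma(i,m-i)\le\psi(m)$. Here $\E(F_n)\in\Oh(n\psi(\log_4 n))$. Moreover, $\E(F_n)\in\Omega(n/\ln n)$ in the class $\Lup(\rho)$, where $\psi$ is a constant $\rho<1$.
\item[(ii)] \emph{Weakly-balanced sources}, with $\Prob(S_m\ge\gamma m)\ge\phi(m)$. Here $\E(F_n)\in\Oh(n/(\phi(n)\ln n))$.
\item[(iii)] \emph{Strongly-balanced sources}, with $\Prob(S_m\ge r)\ge\vartheta(r)$ for large $r\le\lceil\gamma m\rceil$. Here $\E(F_n)\in\Oh(n/(\vartheta(\ln n)\ln n))$.
\item[(iv)] \emph{Unbalanced sources}, with $\Prob(S_m\ge r)\le\xi(r)$ in the same range. Here $\E(F_n)\in\Omega(n/(\xi(\ln n)\ln n))$, provided that $\sigma\in\Lup(\rho)$ and three further conditions hold.
\end{itemize}
These bounds do not give the leading constants, which \cite{SLW} attributes to treating classes rather than single models. For some sources they also miss the order of growth.

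We show that exact asymptotics are available for whole classes. Let $H_n$ be the entropy of the random tree, in natural units. Our main results are (a) and (b) below, and (c)--(e) sharpen the individual bounds of \cite{SLW}.
\begin{itemize}
\item[(a)] For every $\sigma\in\Lup(\rho)$,
\[
\E|F_n-G_n|\in\Oh\Big(\frac{n\ln\ln n}{\ln n}\Big),
\]
where $G_n$ counts, with multiplicity, the fringe subtrees of probability less than $1/n$ (Theorem~\ref{thm:general}). Some sources attain this error. Whenever $\E(F_n)$ is of larger order, we obtain $\E(F_n)\sim\E(G_n)$.
\item[(b)] Suppose that $a(m)\Prob(S_m/m\in\cdot\,)$ converges to a non-lattice measure $\nu$, with a bounded moment of some order less than one, where $a$ is regularly varying of index $\alpha$. If $H_n/n\to h>0$, then
\[
F_n\sim\frac{h^{1-\alpha}}{(1-\alpha)\mu}\cdot\frac{n\,a(\ln n)}{\ln n}
\]
in expectation and in probability, where $\mu$ is the $\nu$-integral of the binary entropy function (Theorem~\ref{thm:regular}). Under a local lower bound on the split probabilities, the assumption on $H_n$ is automatic, and the result extends to unordered fringe subtrees (Theorem~\ref{thm:unordered}).
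\item[(c)] For weakly-balanced sources,
\[
\E(F_n)\in\Oh\Big(n\sum_{m\ge\log_4n}\frac1{m^2\phi(\min\{m,n\})}\Big).
\]
Combined with $F_n\le n$, this is the optimal order for the class whenever $\phi(2m)\in\Omega(\phi(m))$ (Theorem~\ref{thm:weak}).
\item[(d)] In (iii) and (iv), the denominators can be replaced by $\sum_{r\le\ln n}\vartheta(r)$ and $\sum_{r\le\ln n}\xi(r)$. The lower bound then needs only $\sigma\in\Lup(\rho)$, without the three further conditions (Theorems~\ref{thm:strong} and~\ref{thm:unbalanced}).
\item[(e)] Every source satisfies $\E(F_n)\ge H_n/\ln(4n)$. Asymptotically this is twice the bound of \cite{SLW}, and the constant is optimal (Theorem~\ref{thm:entropy}).
\end{itemize}
For instance, (b) applies with no further assumption whenever $\sigma(i,m-i)$ is proportional to $w_iw_{m-i}$ for a positive regularly varying sequence $(w_i)$ of index greater than $-2$. For $\phi(m)=m^{-\alpha}$ with $0<\alpha<1$, the bound in (ii) is trivial, while (c) gives $\Oh(n/(\ln n)^{1-\alpha})$. We do not improve the upper bound in (i) as a bound for its whole class.

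\medskip
\paragraph{\bf Related work}
Classifying fringe subtrees by their probability is the idea behind the sharp constant for binary search trees in \cite{SW20,Wag}, and Wagner points out that his method applies to other models. Lower bounds by counting equal pairs appear in \cite{RW,SW22,SLW}. Lemma~\ref{lem:cut} is a general form of these arguments. Our task is to control the resulting counts from assumptions on $\sigma$ alone. For the critical $\beta$-splitting model, the order $n\ln\ln n/\ln n$ was determined by Brandenberger, Chin and Mossel \cite{BCM}.

The convergence hypothesis in (b) is modelled on the one used by Haas and Miermont \cite{HM} for scaling limits of Markov branching trees. Lemma~\ref{lem:renewal} is an analogue of Korshunov's renewal theorem for Markov chains \cite{Kor} and uses the same compactness scheme. The use of Wiener's theorem in renewal theory is classical \cite[Chapter~9]{Rud}. For split trees, Holmgren, Ischebeck and Janson \cite{HIJ} obtain means and laws of large numbers for additive functionals, including fringe subtree counts with multiplicity. The question of when $H_n/n$ converges was raised in \cite{KYS}.

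\section{Preliminaries}

Implied constants may depend on the source and on the parameters of its class. Monotonicity is meant in the weak sense.

\subsection{Binary Trees}

All trees are rooted and ordered, and every inner node has two children. The size $|t|$ is the number of leaves. There are $C_{m-1}\le4^m$ trees of size $m$, where $C_j$ is the $j$-th Catalan number, and $\Oh(4^k/k^{3/2})$ trees of size at most $k$. We write $t[v]$ for the fringe subtree at $v$ and call $|v|=|t[v]|$ the size of $v$. For an inner node $v$, let $s(v)$ be the smaller of the sizes of its children.

The next identity replaces the inductions of \cite{SLW}, in which truncated sizes also occur.

\begin{lemma}\label{lem:identity}
For every tree of size $n$ and every real $z\in[1,n]$,
\[
\sum_{v:\,|v|>z}\min\{s(v),z,|v|-z\}=n-z.
\]
\end{lemma}

\begin{proof}
Give an inner node whose children have sizes $i\le j$ the weight $\min\{i,z\}+\min\{j,z\}-\min\{i+j,z\}$. The sum of all weights telescopes to $n-z$. The weight is zero if $i+j\le z$. Otherwise it is $z$, $i$ or $i+j-z$, according as $z\le i$, $i<z\le j$ or $j<z$. In each case this is the least of the three numbers.
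\end{proof}

In particular, at least $n/z-1$ nodes have size larger than $z$, for every $z\ge1$ (this is \cite[Lemma~4.4]{SLW}).

\subsection{Leaf-centric binary tree sources}

A source is a map $\sigma\colon\mathbb N\times\mathbb N\to[0,1]$ with $\sum_{i=1}^{m-1}\sigma(i,m-i)=1$ for all $m\ge2$. The probability $P_\sigma(t)$ is the product of $\sigma(i,j)$ over the inner nodes of $t$, where $i$ and $j$ are the sizes of the left and right child. Let $T_n$ be a random tree of size $n$ with this distribution, and let $S_m$ be the value of $s$ at the root of $T_m$.

Let $X_{n,m}$ be the number of nodes of $T_n$ of size $m$, and put $x_{n,m}=\E(X_{n,m})$ and $Y_{n,k}=\sum_{m>k}X_{n,m}$. Fringe subtrees of equal size are disjoint, so $X_{n,m}\le n/m$. The splits of the nodes of size larger than $m$ determine the nodes of size $m$. Given these splits, the fringe subtrees of size $m$ are independent copies of $T_m$. Hence
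\begin{equation}\label{eq:mean}
\E\Big(\sum_v f(T_n[v])\Big)=\sum_m x_{n,m}\,\E f(T_m)
\end{equation}
for every function $f$ on trees. Lemma~\ref{lem:identity} thus gives
\begin{equation}\label{eq:identity}
\sum_{m>z}x_{n,m}\,\E\min\{S_m,z,m-z\}=n-z\qquad(1\le z\le n).
\end{equation}

The \emph{information} of a tree is $J(t)=-\ln P_\sigma(t)$, so that $H_n=\E J(T_n)$. Since $\Prob(J(T_m)>\lambda)\le4^me^{-\lambda}$, equation \eqref{eq:mean} yields
\begin{equation}\label{eq:small}
\E\,\#\{v:|v|\le\lambda/2,\ J(T_n[v])>\lambda\}\le2n(2/e)^{\lambda}.
\end{equation}
Let $G_n(\lambda)$ be the number of nodes $v$ with $J(T_n[v])>\lambda$, and let $G_n=G_n(\ln n)$. We use two cut-points for the information:
\[
\lambda_-=\ln n-3\ln\ln n,\qquad\lambda_+=\ln n+2\ln\ln n.
\]

\begin{lemma}\label{lem:cut}
The following statements hold for every source.
\begin{itemize}
\item[(1)] At most $kn/(\ln n)^3$ trees $t$ satisfy $|t|\le k$ and $J(t)\le\lambda_-$.
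\item[(2)] We have $F_n\ge G_n(\lambda_+)-D_n$, where $D_n\ge0$ and $\E(D_n)\le n/(\ln n)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For each size, at most $e^{\lambda_-}$ trees have probability at least $e^{-\lambda_-}$. This proves (1).

For (2), let $D_n$ count the unordered pairs of nodes carrying equal fringe subtrees of information larger than $\lambda_+$. The inequality follows from $1\ge r-\binom r2$ for integers $r\ge1$. Two independent copies of $T_m$ form such a pair with probability at most $e^{-\lambda_+}$. Therefore
\[
\E(D_n)\le\sum_{m\ge1}\frac{n^2}{2m^2}\,e^{-\lambda_+}\le\frac n{(\ln n)^2}.\qedhere
\]
\end{proof}

\section{Exact Asymptotics}

\subsection{Upper-bounded sources}

\begin{defi}[\cite{SLW}]
For $0<\rho<1$, we write $\sigma\in\Lup(\rho)$ if there is an integer $N\ge2$ such that $\sigma(i,m-i)\le\rho$ whenever $m\ge N$ and $1\le i<m$. We then put $h_0=\ln(1/\rho)/(N-1)$.
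\end{defi}

\begin{theorem}\label{thm:general}
If $\sigma\in\Lup(\rho)$, then
\[
\E|F_n-G_n|\in\Oh\Big(\frac{n\ln\ln n}{\ln n}\Big).
\]
In particular, $\E(F_n)\sim\E(G_n)$ if either of them is in $\omega(n\ln\ln n/\ln n)$.
\end{theorem}

\begin{proof}
A tree $t$ has at least $|t|/(N-1)-1$ nodes of size at least $N$, and each contributes at least $\ln(1/\rho)$ to $J(t)$. So
\begin{equation}\label{eq:linear}
J(t)\ge h_0(|t|-N).
\end{equation}
Trees with $J(t)\le\lambda_-$ therefore have size $\Oh(\ln n)$, and Lemma~\ref{lem:cut} gives
\[
G_n(\lambda_+)-D_n\le F_n\le G_n(\lambda_-)+\Oh\big(n/(\ln n)^2\big).
\]
As $G_n(\lambda_+)\le G_n\le G_n(\lambda_-)$, it remains to count the nodes with $\lambda_-<J(T_n[v])\le\lambda_+$. By \eqref{eq:small}, those of size at most $\lambda_-/2$ contribute $o(n/\ln n)$ in expectation.

Let $V$ be the set of the others, and take $n$ so large that $\lambda_-/2\ge N$. If $u\in V$ is a proper ancestor of $v\in V$, then $J(T_n[u])\ge J(T_n[v])+\ln(1/\rho)$. Hence every leaf has at most $1+(\lambda_+-\lambda_-)/\ln(1/\rho)$ ancestors in $V$. Summing over the leaves, we obtain
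\[
\frac{\lambda_-}2\,|V|\le\sum_{v\in V}|v|\le n\Big(1+\frac{5\ln\ln n}{\ln(1/\rho)}\Big).\qedhere
\]
\end{proof}

The hypothesis cannot be dropped: if $\sigma(1,m-1)=1$ for all $m$, then $F_n=n$ and $G_n=0$. For later use, note that \eqref{eq:linear} and Lemma~\ref{lem:cut}(2) give, for $\sigma\in\Lup(\rho)$,
\begin{equation}\label{eq:lowercut}
\E(F_n)\ge\E(Y_{n,k^*})-\frac n{(\ln n)^2},\qquad k^*=\lceil N+\lambda_+/h_0\rceil.
\end{equation}

\begin{example}\label{ex:sharp}
We show that the error term of Theorem~\ref{thm:general} is attained. Let $b(m)\sim\log_2m$ be integer-valued and eventually increasing. Put $k_m=2$ for even $m\ge4$, $k_m=2b(m)+4$ for sufficiently large odd $m$, and $k_m=1$ otherwise. A node of size $m$ splits off $k_m$ leaves, on a side chosen by a fair coin. This source belongs to $\Lup(1/2)$.

The tree $T_{2j+4}$ is uniformly distributed on $2^j$ trees and has a fringe subtree of every smaller even size. For odd $n$, the inner nodes of odd size form a path with $(1+o(1))n/(2\log_2n)$ nodes.

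Take $b(m)=\lfloor\log_2m\rfloor$ and let $n$ be large and odd. All fringe subtrees of even size have probability at least $1/n$, so $G_n\in\Oh(n/\ln n)$. At least $M=\lfloor n/(5\log_2n)\rfloor$ nodes of the path have size at least $n/2$. Thus $T_n$ contains $M$ independent copies of $T_{2j+4}$ for each integer $j$ with $\log_2M\le j\le\log_2n-2$. On average, at least $M-\binom M22^{-j}\ge M/2$ of them are distinct. Summing over $j$ gives $\E(F_n)\in\Omega(n\ln\ln n/\ln n)$ along the odd integers.
\end{example}

\subsection{Regular sources}

A positive measurable function $a$ is \emph{regularly varying of index $\alpha$} if $a(cx)/a(x)\to c^\alpha$ as $x\to\infty$, for every $c>0$. A sequence is regarded as a step function. The convergence is locally uniform in $c$. Moreover, for each $\varepsilon>0$, Potter's bounds $\frac12c^{\alpha-\varepsilon}\le a(cx)/a(x)\le2c^{\alpha+\varepsilon}$ hold for all $c\ge1$ once $x$ is large \cite[Theorems~1.5.2 and~1.5.6]{BGT}.

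\begin{defi}[regular and diffuse sources]
A source is \emph{regular} if there are a regularly varying function $a$, of index $\alpha$ say, and a locally finite measure $\nu\ne0$ on $(0,\frac12]$ such that:
\begin{itemize}
\item[(R1)] $a(m)\,\E f(S_m/m)\to\int f\,\dd\nu$ for every continuous $f$ on $(0,\frac12]$ that vanishes near $0$;
\item[(R2)] for some $\eta\in(0,1)$ and $C<\infty$, we have $a(m)\,\E((S_m/m)^\eta)\le C$ for all $m\ge2$;
\item[(R3)] there is no $d>0$ such that both $\ln y$ and $\ln(1-y)$ lie in $d\mathbb Z$ for $\nu$-almost all $y$.
\end{itemize}
A regular source is \emph{diffuse} if there are $c>0$ and $0<y_1<y_2<\frac12$ with $\Prob(S_m=i)\ge c/(m\,a(m))$ for all large $m$ and all integers $i\in[y_1m,y_2m]$.
\end{defi}

By (R1), $a$ is eventually bounded away from zero. By (R2) and $S_m\ge1$, we have $a(m)\le Cm^\eta$. Thus $0\le\alpha\le\eta<1$. Truncation near $0$ shows that $\int y^\eta\,\nu(\dd y)\le C$, and that (R1) extends to all continuous $f$ with $f(y)=o(y^\eta)$ as $y\to0$. We put
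\[
\mathfrak h(y)=-y\ln y-(1-y)\ln(1-y),\qquad\mu=\int\mathfrak h\,\dd\nu\in(0,\infty).
\]
If $S_m/m$ converges in distribution to a limit other than the constant $0$, then (R1) and (R2) hold with $a=1$.

\begin{theorem}\label{thm:regular}
Let $\sigma$ be regular, and suppose that $H_n/n\to h>0$. Then $\E|F_n/A_n-1|\to0$, where
\[
A_n=\frac{h^{1-\alpha}}{(1-\alpha)\mu}\cdot\frac{n\,a(\ln n)}{\ln n}.
\]
For every diffuse regular source, the limit $h$ exists and is positive.
\end{theorem}

The proof uses three lemmas, in all of which $\sigma$ is regular. The first describes the sizes of the nodes on a logarithmic scale. For real $k\ge1$, define a measure on $\mathbb R$ by
\[
U_{n,k}=\sum_{m\ge2}\frac{m\,x_{n,m}}{n\,a(m)}\,\delta_{\ln(m/k)},
\]
where $\delta_u$ is the unit mass at $u$.

\begin{lemma}\label{lem:renewal}
The values $U_{n,k}([r,r+1])$ are bounded uniformly in $n$, $k$ and $r\in\mathbb R$. If $k\to\infty$ and $n/k\to\infty$, then $U_{n,k}$ converges vaguely to $\mu^{-1}\dd u$.
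\end{lemma}

\begin{proof}
Let $\kappa(y,x)=\min\{y,x,1-x\}$ for $0\le x\le1$ and $\kappa(y,x)=0$ for $x>1$. Put
\[
K_m(x)=a(m)\,\E\,\kappa(S_m/m,x),\qquad K(x)=\int\kappa(y,x)\,\nu(\dd y).
\]
Since $\kappa(y,x)\le y$, we have $K_m\to K$ pointwise. Moreover,
\[
|\kappa(y,x)-\kappa(y,x')|\le\min\{y,|x-x'|\}\le y^\eta|x-x'|^{1-\eta}.
\]
By (R2), the $K_m$ are therefore equicontinuous and satisfy $K_m(x)\le Cx^{1-\eta}$. So $K_m\to K$ uniformly. The limit is continuous, obeys the same bound, and is positive on $(0,1)$. Equation \eqref{eq:identity} becomes
\begin{equation}\label{eq:convolution}
\sum_{m\ge2}\frac{m\,x_{n,m}}{n\,a(m)}\,K_m(z/m)=1-\frac zn\qquad(1\le z\le n).
\end{equation}

Choose $m_0\ge3$ and $c_0>0$ such that $K_m\ge c_0$ on $[e^{-2},e^{-1}]$ for $m\ge m_0$. By \eqref{eq:convolution}, the atoms of $U_{n,k}$ with $m\ge m_0$ and $ez\le m\le e^2z$ have total mass at most $1/c_0$. For $z>n$ their mass is zero. Each of the finitely many atoms with $m<m_0$ has mass at most $1/a(m)$. This proves the first claim.

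Now let $k\to\infty$ and $n/k\to\infty$. By the first claim, it suffices to identify an arbitrary subsequential vague limit $U$, and such a limit is again uniformly bounded on unit intervals. Put $g(u)=K(e^{-u})$. Fix $r\in\mathbb R$ and take $z=ke^r$ in \eqref{eq:convolution}. At $u=\ln(m/k)$, the factor $K_m(z/m)$ vanishes for $u\le r$, is at most $Ce^{-(1-\eta)(u-r)}$, and equals $g(u-r)+o(1)$ uniformly. The first claim controls the tail, so we may pass to the limit:
\begin{equation}\label{eq:limit}
\int g(u-r)\,U(\dd u)=1\qquad(r\in\mathbb R).
\end{equation}

We next compute the Fourier transform of $g$. For $0\le x\le1$ we have $\kappa(y,x)=\min\{y,x\}+\min\{1-y,x\}-x$. Direct integration gives $\int_0^1\kappa(y,x)x^{-1}\dd x=\mathfrak h(y)$, whence $\int g(u)\,\dd u=\mu$. For real $\tau\ne0$, it gives
\[
\int g(u)e^{-\ii\tau u}\,\dd u=\int_0^1K(x)x^{\ii\tau-1}\,\dd x
=\int\frac{1-y^{1+\ii\tau}-(1-y)^{1+\ii\tau}}{\ii\tau(1+\ii\tau)}\,\nu(\dd y).
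\]
The numerator has real part
\[
y\big(1-\cos(\tau\ln y)\big)+(1-y)\big(1-\cos(\tau\ln(1-y))\big)\ge0,
\]
whose integral is positive by (R3). Thus the Fourier transform of $g$ has no real zero. Wiener's theorem \cite[Chapter~9]{Rud} states that the translates of such a function span a dense subspace of $L^1(\mathbb R)$.

Let $\Delta=U-\mu^{-1}\dd u$, and let $f$ be continuous with compact support. The function $\tilde f(x)=\int f(u-x)\,\Delta(\dd u)$ is bounded and continuous. By Fubini's theorem and \eqref{eq:limit},
\[
\int g(x-r)\tilde f(x)\,\dd x=\int f(x)\int g(u-x-r)\,\Delta(\dd u)\,\dd x=0
\]
for every $r$. Hence $\tilde f=0$, and in particular $\int f\,\dd\Delta=0$. So $U=\mu^{-1}\dd u$.
\end{proof}

For $n>L$, an \emph{$L$-block} of $T_n$ is a fringe subtree of size at most $L$ whose root has a parent of size larger than $L$. The $L$-blocks partition the leaves. Given the splits of all nodes of size larger than $L$, they are independent trees drawn from the source. Put
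\[
\Lambda(k)=\frac{a(k)}{(1-\alpha)\mu k}.
\]

\begin{lemma}\label{lem:profile}
The following estimates hold, with (2) and (3) uniform in $n>L\ge2$.
\begin{itemize}
\item[(1)] If $k\to\infty$ and $n/k\to\infty$, then $\E(Y_{n,k})\sim n\Lambda(k)$.
\item[(2)] We have $\sum_{m>L}x_{n,m}\ln m\in\Oh(nL^{\eta-1}\ln L)$.
\item[(3)] For $1\le z\le L/2$, the $L$-blocks of size at most $z$ have expected total size $\Oh(n(z/L)^{1-\eta})$.
\end{itemize}
\end{lemma}

\begin{proof}
For (1), write
\[
\E(Y_{n,k})=\frac{n\,a(k)}k\int_{(0,\infty)}\frac{a(ke^u)}{a(k)}\,e^{-u}\,U_{n,k}(\dd u).
\]
The integrand tends to $e^{-(1-\alpha)u}$ locally uniformly and is eventually at most $2e^{-(1-\alpha)u/2}$. By Lemma~\ref{lem:renewal}, the integral tends to $1/((1-\alpha)\mu)$.

For (2), Lemma~\ref{lem:renewal} and $a(m)\le Cm^\eta$ show that the sum of $x_{n,m}$ over $Le^j<m\le Le^{j+1}$ is $\Oh(n(Le^j)^{\eta-1})$. Multiply by $\ln(Le^{j+1})$ and sum over $j\ge0$.

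A block counted in (3) is rooted at the smaller child of a node of size $m>L$. By (R2), the expected total size is at most
\[
\sum_{m>L}x_{n,m}\,z^{1-\eta}\,\E(S_m^\eta)\le Cn\Big(\frac zL\Big)^{1-\eta}\int_{(0,\infty)}e^{-(1-\eta)u}\,U_{n,L}(\dd u).
\]
The last integral is bounded by Lemma~\ref{lem:renewal}.
\end{proof}

The third lemma will show that the information of a large fringe subtree is almost proportional to its size.

\begin{lemma}\label{lem:additive}
Let $Z(t)=\sum_vf(t[v])$, summed over the inner nodes, where $\E|f(T_m)|$ is finite and in $\Oh(\ln m)$. Put $\zeta_n=\E Z(T_n)/n$.
\begin{itemize}
\item[(1)] If $\zeta_n\to\zeta$, then $\E|Z(T_n)/n-\zeta|\to0$.
\item[(2)] If $\sigma$ is diffuse, then $\zeta_n$ converges. The limit is positive if, in addition, $Z\ge0$ and all large $m$ satisfy $\E f(T_m)\ge0$ and $\zeta_m>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Z(T_n)=R+\sum_BZ(B)$, where $B$ runs over the $L$-blocks and $R$ is the contribution of the nodes of size larger than $L$. By \eqref{eq:mean} and Lemma~\ref{lem:profile}(2), we have $\E|R|\le n\varepsilon_L$ with $\varepsilon_L\to0$. Let $\pi_{n,L}(j)$ be the expected proportion of leaves lying in $L$-blocks of size $j$. This is a probability distribution, and
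\begin{equation}\label{eq:average}
\Big|\zeta_n-\sum_{j\le L}\pi_{n,L}(j)\zeta_j\Big|\le\varepsilon_L\qquad(n>L).
\end{equation}
Taking $L=2$ shows that $(\zeta_n)$ is bounded. By Lemma~\ref{lem:profile}(3),
\begin{equation}\label{eq:dust}
\sup_{n>L}\sum_{j\le\sqrt L}\pi_{n,L}(j)\to0\qquad(L\to\infty).
\end{equation}

(1) Condition on the splits of all nodes of size larger than $L$. Then $\sum_BZ(B)$ has mean $\sum_B|B|\zeta_{|B|}$ and variance at most $c_Ln$, where $c_L$ does not depend on $n$. Hence
\[
\E\Big|\frac{Z(T_n)}n-\zeta\Big|\le\varepsilon_L+\sqrt{c_L/n}+\sum_{j\le L}\pi_{n,L}(j)\,|\zeta_j-\zeta|.
\]
Let $n\to\infty$ and then $L\to\infty$, using \eqref{eq:dust}.

(2) Let $L/2\le j\le L$. Every $m\in[j/y_2,j/y_1]$ exceeds $L$. So for large $L$,
\[
\pi_{n,L}(j)\ge\frac jn\sum_{j/y_2\le m\le j/y_1}\frac{c\,x_{n,m}}{m\,a(m)}
\ge\frac{cy_1^2}j\,U_{n,j}\big([-\ln y_2,-\ln y_1]\big).
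\]
By Lemma~\ref{lem:renewal}, the last factor is at least $\ln(y_2/y_1)/(2\mu)$ once $L$ and $n/L$ are large. Thus there is a constant $\delta\in(0,1)$ such that, for these $L$ and $n$, the distribution $\pi_{n,L}$ is at least $\delta$ times the uniform distribution on the integers in $[L/2,L]$.

Let $\bar\zeta_L$ be the average of $\zeta_j$ over those integers, and let $\zeta^+$ and $\zeta^-$ be the upper and lower limits of $\zeta_n$. Letting $n\to\infty$ in \eqref{eq:average} and using \eqref{eq:dust}, we get
\[
\zeta^+\le\delta\bar\zeta_L+(1-\delta)\zeta^++o(1),\qquad
\zeta^-\ge\delta\bar\zeta_L+(1-\delta)\zeta^--o(1)
\]
as $L\to\infty$. Subtraction gives $\zeta^+=\zeta^-$. Under the additional assumptions, fix a large $L$. Then $\E(R)\ge0$, and so $\zeta_n\ge\delta\bar\zeta_L>0$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
The information $J$ has the form required in Lemma~\ref{lem:additive}, with $f(t)=-\ln\sigma(i,j)\ge0$ for a tree with root split $(i,j)$. Indeed, $\E f(T_m)$ is the entropy of a distribution on $m-1$ points, so it is at most $\ln m$. For a diffuse source and large $m$, the variable $S_m$ is not constant, so $H_m>0$. Lemma~\ref{lem:additive}(2) now proves the last assertion of the theorem.

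For the main assertion, Lemma~\ref{lem:additive}(1) gives
\begin{equation}\label{eq:aep}
J(T_m)/m\to h\quad\text{in probability.}
\end{equation}
Put $k=(\ln n)/h$. Then $n\Lambda(k)\sim A_n\in\Omega(n/\ln n)$.

We first compare $F_n$ with $Y_{n,k}$. Fix $\varepsilon\in(0,1)$ and put $k_\pm=(1\pm\varepsilon)k$. Let $Q_-$ count the nodes of size at most $k_-$ with information larger than $\lambda_-$. Let $Q_+$ count the nodes of size larger than $k_+$ with information at most $\lambda_+$. By Lemma~\ref{lem:cut},
\[
Y_{n,k_+}-Q_+-D_n\le F_n\le Y_{n,k_-}+Q_-+\frac{k_-n}{(\ln n)^3}.
\]
Since $\lambda_+/k_+\to h/(1+\varepsilon)<h$, equation \eqref{eq:aep} shows that $\Prob(J(T_m)\le\lambda_+)\to0$ uniformly in $m>k_+$. Likewise, $\Prob(J(T_m)>\lambda_-)\to0$ uniformly in $\lambda_-/2<m\le k_-$. By \eqref{eq:mean}, \eqref{eq:small} and Lemma~\ref{lem:profile}(1),
\[
\E(Q_++Q_-)\le o(1)\big(\E(Y_{n,k_+})+\E(Y_{n,\lambda_-/2})\big)+2n(2/e)^{\lambda_-}=o(A_n).
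\]
As $Y_{n,k_+}\le Y_{n,k}\le Y_{n,k_-}$, it follows that
\[
\limsup_{n\to\infty}\frac{\E|F_n-Y_{n,k}|}{A_n}\le(1-\varepsilon)^{\alpha-1}-(1+\varepsilon)^{\alpha-1}.
\]
Letting $\varepsilon\to0$ gives $\E|F_n-Y_{n,k}|=o(A_n)$.

It remains to show that $Y_{n,k}$ is concentrated. Take $L=\lfloor\sqrt n\rfloor$ and write $Y_{n,k}=Y_{n,L}+W$, where $W$ counts the nodes of size larger than $k$ inside the $L$-blocks. Let $M$ be the total size of the $L$-blocks of size at most $n^{1/4}$. By Lemma~\ref{lem:profile}(2) and (3),
\[
\E(Y_{n,L})+\E(M)\in\Oh\big(n^{1-(1-\eta)/4}\big)\subseteq o(A_n).
\]
Condition on the splits of all nodes of size larger than $L$. A block of size $m$ contributes at most $m$ to $W$, so the conditional variance of $W$ is at most $\sum_B|B|^2\le n^{3/2}$. By Lemma~\ref{lem:profile}(1), a block of size $m>n^{1/4}$ contributes $(1+o(1))m\Lambda(k)$ on average, uniformly in $m$. The conditional mean of $W$ is therefore $(1+o(1))n\Lambda(k)+\Oh(M)$. Hence $\E|Y_{n,k}-A_n|=o(A_n)$, which completes the proof.
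\end{proof}

\begin{example}\label{ex:product}
Let $(w_i)_{i\ge1}$ be any positive regularly varying sequence of index $\beta>-2$, and put
\[
W_m=\sum_{i=1}^{m-1}w_iw_{m-i},\qquad\sigma(i,m-i)=\frac{w_iw_{m-i}}{W_m},\qquad a(m)=\frac{W_m}{mw_m^2}.
\]
We check that this source is regular and diffuse. For $i<m/2$, we have $m\,a(m)\Prob(S_m=i)=2w_iw_{m-i}/w_m^2$, and for $i=m/2$ the factor $2$ is omitted. Locally uniform convergence gives (R1), (R3) and the diffuseness bound, with $\nu(\dd y)=2(y(1-y))^\beta\dd y$. By Potter's bounds, $w_iw_{m-i}/w_m^2\in\Oh((i/m)^{\beta-\varepsilon})$ for $i\le m/2$. This gives (R2) for any $\eta$ with $\max\{0,-1-\beta\}<\eta<1$.

If $\beta>-1$, the same bound shows that $a(m)\to\int_0^1(y(1-y))^\beta\dd y$. If $\beta\le-1$, then $\sum_{i\le m}w_i$ is slowly varying. Separating the terms with $\min\{i,m-i\}\le\varepsilon m$ then gives $W_m\sim2w_m\sum_{i\le m}w_i$. In both cases $a$ is regularly varying, and Theorem~\ref{thm:regular} applies with
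\[
\alpha=\max\{0,-1-\beta\},\qquad\mu=2\int_0^1y^{\beta+1}(1-y)^\beta\ln(1/y)\,\dd y.
\]

The classical constants are special cases. For binary search trees, $w_i=1$, $a(m)\to1$ and $\mu=1/2$, so $A_n\sim2hn/\ln n$. The entropy rate $h=(1.73637\ldots)\ln2$ from \cite{KYS} gives $2h=2.4071\ldots$, as in \cite{Wag}. For uniform trees, $w_i=C_{i-1}4^{-i}$, $a(m)\sim4\sqrt{\pi m}$, $\mu=4\pi$ and $h=\ln4$, which gives the constant of \cite{FSS}.

Aldous's $\beta$-splitting models \cite{Ald} correspond to $w_i=\Gamma(i+\beta+1)/i!$. At $\beta=-1$ we have $a(m)\sim2\ln m$ and $\mu=\pi^2/3$. Thus $A_n\sim(6h/\pi^2)\,n\ln\ln n/\ln n$, in agreement with the order found in \cite{BCM}.
\end{example}

\begin{example}
The binomial source $\sigma(i,m-i)=\binom{m-2}{i-1}p^{i-1}(1-p)^{m-i-1}$ satisfies (R1) and (R2) with $a=1$ and $\nu=\delta_{\min\{p,1-p\}}$. Assume that $\ln p/\ln(1-p)$ is irrational, which is (R3).

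The inner nodes of $T_n$ form a split tree with $n-1$ balls and split vector $(p,1-p)$. Theorem~2.1 of \cite{HIJ} states that, in a non-lattice split tree, an additive functional has mean asymptotic to a positive multiple of $n$ if its mean tolls are nonnegative, not all zero, and in $\Oh(m^{1-\varepsilon})$. Hence $H_n/n\to h>0$, and Theorem~\ref{thm:regular} gives $\E(F_n)\sim hn/(\mathfrak h(p)\ln n)$.
\end{example}

\subsection{Unordered fringe subtrees}

The concluding section of \cite{SLW} asks about other notions of distinctness. Call two trees \emph{isomorphic} if they agree as unordered rooted trees. Let $F_n^{\mathrm u}$ be the number of isomorphism classes among the fringe subtrees of $T_n$, and let $H_n^{\mathrm u}$ be the entropy of the class of $T_n$.

\begin{theorem}\label{thm:unordered}
For every diffuse regular source, $H_n^{\mathrm u}/n$ converges to some $h^{\mathrm u}>0$. The conclusion of Theorem~\ref{thm:regular} holds for $F_n^{\mathrm u}$, with $h^{\mathrm u}$ in place of $h$.
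\end{theorem}

\begin{proof}
Let $e^{-J^{\mathrm u}(t)}$ be the probability that $T_{|t|}$ is isomorphic to $t$. Then $J^{\mathrm u}\ge0$ has the form required in Lemma~\ref{lem:additive}. For a tree of size $m$ whose root split has smaller part $i$, the summand is
\[
f(t)=-\ln\Prob(S_m=i)-\chi(t)\ln2.
\]
Here $\chi(t)=1$ if the two subtrees of the root have equal size and are not isomorphic, and $\chi(t)=0$ otherwise. Clearly $\E|f(T_m)|\le\ln(2m)$.

Write $H(S_m)$ for the entropy of $S_m$, and put $q=\Prob(S_m=m/2)$. Then $\E f(T_m)\ge H(S_m)-q\ln2$. If $q\le1/2$, this is nonnegative, because $H(S_m)\ge q\ln(1/q)$. If $q>1/2$, then (R2) gives $a(m)\le4C$. By diffuseness, $\Omega(m)$ values of $S_m$ then have probability between $c/(4Cm)$ and $1/2$, so $H(S_m)\in\Omega(\ln m)$. Thus $\E f(T_m)\ge0$ for all large $m$, and also $H_m^{\mathrm u}\ge H(S_m)>0$.

Lemma~\ref{lem:additive} now gives $h^{\mathrm u}>0$ and the analogue of \eqref{eq:aep}. The proofs of \eqref{eq:small} and Lemma~\ref{lem:cut} apply unchanged to isomorphism classes. These three facts are the only properties of $J$ and $F_n$ used to prove the main assertion of Theorem~\ref{thm:regular}.
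\end{proof}

\section{Upper Bounds}

We return to the classes of \cite{SLW} and no longer assume regularity. From now on, $\phi$, $\vartheta$ and $\xi$ are decreasing functions with values in $(0,1]$, and $0<\gamma<1/2$. Counting all trees of size at most $k=\lceil\log_4n\rceil$ gives the usual cut-point bound
\begin{equation}\label{eq:uppercut}
F_n\le Y_{n,k}+\Oh\big(n/(\ln n)^{3/2}\big).
\end{equation}

\subsection{Weakly-balanced sources}

\begin{defi}[\cite{SLW}]
We write $\sigma\in\Lw(\phi,\gamma)$ if $\Prob(S_m\ge\gamma m)\ge\phi(m)$ for all large $m$.
\end{defi}

For integers $k\le n$, put
\[
\Phi(k,n)=\sum_{m\ge k}\frac1{m(m+1)\phi(\min\{m,n\})}.
\]

\begin{theorem}\label{thm:weak}
Let $k=\lceil\log_4n\rceil$. Every $\sigma\in\Lw(\phi,\gamma)$ satisfies
\[
\E(F_n)\le\frac n\gamma\,\Phi(k,n)+\Oh\Big(\frac n{(\ln n)^{3/2}}\Big).
\]
If $\phi(2m)\in\Omega(\phi(m))$, then some $\sigma\in\Lw(\phi,\gamma)$ satisfies $\E(F_n)\in\Omega(n\min\{1,\Phi(k,n)\})$.
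\end{theorem}

Since $\Phi(k,n)\le1/(k\phi(n))$, this implies \cite[Theorem~3.9]{SLW}, including its constant.

\begin{proof}
Put $B_j=\sum_{m\ge j}x_{n,m}\phi(m)$. Given an integer $\ell\le n$, let $d_\ell=1/\phi(\ell)$ and $d_j=1/\phi(j)-1/\phi(j-1)\ge0$ for $j>\ell$. Interchanging sums gives
\begin{equation}\label{eq:abel}
\sum_{m\ge\ell}x_{n,m}=\sum_{j=\ell}^nd_jB_j,\qquad\sum_{j=\ell}^{n'}\frac{d_j}j=\Phi(\ell,n')\quad(n'\ge\ell).
\end{equation}
Let $n$ be large and $k\le j\le n$, and take $z=\gamma j$ in \eqref{eq:identity}. For $m\ge j$, we have $m-z\ge z$ and $\Prob(S_m\ge z)\ge\phi(m)$. Hence $B_j\le n/(\gamma j)$. The upper bound follows from \eqref{eq:abel} with $\ell=k$ and \eqref{eq:uppercut}.

For the second assertion, define a source as follows. For $m\ge6$, let $S_m=\lceil m/2\rceil-1$ with probability $\phi(m)$ and $S_m=1$ otherwise, and choose the side by a fair coin. The splits for $m<6$ are arbitrary. This source lies in $\Lw(\phi,\gamma)\cap\Lup(1/2)$. By \eqref{eq:lowercut} and $\Phi(k,n)\ge1/k$, it suffices to prove the claimed lower bound for $\E(Y_{n,k^*})$.

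We may assume that $\E(Y_{n,k^*})<n/4$. For $k^*<j\le n/2$, equation \eqref{eq:identity} with $z=j$ yields
\[
\frac n2\le\sum_{m>j}x_{n,m}\big(j\phi(m)+1\big)\le jB_j+\frac n4.
\]
By \eqref{eq:abel}, we get $\E(Y_{n,k^*})\ge\frac n4\Phi(k^*+1,\lfloor n/2\rfloor)$. The assumption on $\phi$ shows that this is in $\Omega(n\Phi(k^*+1,n))$. Finally, $k^*\in\Oh(k)$ and
\[
\Phi(k,n)-\Phi(k^*+1,n)\le\frac1{k\phi(k^*)}\le\frac{k^*+1}k\,\Phi(k^*+1,n).\qedhere
\]
\end{proof}

\begin{example}
For $\phi(m)\in\Theta(m^{-\alpha})$ with $0<\alpha<1$, we obtain $\E(F_n)\in\Oh(n/(\ln n)^{1-\alpha})$. For $\phi(m)\in\Theta(1/\ln m)$, we obtain $\E(F_n)\in\Oh(n\ln\ln n/\ln n)$. Both orders are optimal for their classes. In neither case does the bound $\Oh(n/(\phi(n)\ln n))$ give $o(n)$.
\end{example}

\subsection{Strongly-balanced sources}

\begin{defi}[\cite{SLW}]
We write $\sigma\in\Ls(\vartheta,\gamma)$ if there is $c_\sigma\ge1$ such that $\Prob(S_m\ge r)\ge\vartheta(r)$ for all large $m$ and all integers $r$ with $c_\sigma\le r\le\lceil\gamma m\rceil$.
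\end{defi}

\begin{theorem}\label{thm:strong}
Every $\sigma\in\Ls(\vartheta,\gamma)$ satisfies
\[
\E(F_n)\le\frac{(1+o(1))\,n}{\sum_{c_\sigma\le r\le\gamma\log_4n}\vartheta(r)}.
\]
\end{theorem}

\begin{proof}
Let $k=\lceil\log_4n\rceil$ and $z=\lfloor\gamma k\rfloor$, with $n$ large. For $m>k$,
\[
\E\min\{S_m,z,m-z\}=\sum_{r=1}^z\Prob(S_m\ge r)\ge\sum_{c_\sigma\le r\le\gamma\log_4n}\vartheta(r).
\]
Now apply \eqref{eq:identity} and \eqref{eq:uppercut}. The last sum is in $\Oh(\ln n)$, so the error in \eqref{eq:uppercut} is negligible.
\end{proof}

Bounding each term below by $\vartheta(\gamma\log_4n)$ recovers \cite[Theorem~3.14]{SLW}.

\section{Lower Bounds}

\subsection{Arbitrary sources}

Theorem~4.2 of \cite{SLW} gives the lower bound $(1+o(1))H_n/(2\ln n)$ by recording both edges out of every inner node of the minimal DAG. Half of these edges can be recorded cheaply as a spanning tree, a decomposition used for enumeration in \cite{GGKW}.

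\begin{theorem}\label{thm:entropy}
Every source satisfies $\E(F_n)\ge H_n/\ln(4n)$ for all $n\ge2$. There is a source in $\Lup(1/2)$ with $\E(F_n)\sim H_n/\ln n$ along the odd integers.
\end{theorem}

\begin{proof}
Let $F(t)$ be the number of distinct fringe subtrees of a tree $t$ of size $n$. If $F(t)=r$, then $2\le r\le n$, and the minimal DAG has $r-1$ inner nodes and one sink. A depth-first search selects $r-2$ edges that span the inner nodes. Number the inner nodes in the order of the search, and give the sink the number $r$. Replace each of the other $r$ edges by an edge to a new leaf, labelled with the number of the original target.

The result is a binary tree of size $r$ with leaf labels in $\{1,\dots,r\}$, and it determines $t$. Therefore
\[
\sum_{|t|=n}(4n)^{-F(t)}\le\sum_{r\ge1}C_{r-1}4^{-r}=\frac12.
\]
By Jensen's inequality, $\E\ln\big((4n)^{-F_n}/P_\sigma(T_n)\big)\le0$, which is the first claim.

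For the second claim, take $b(m)=\lfloor\log_2(m/(\ln m)^2)\rfloor$ in Example~\ref{ex:sharp}, and let $n$ be odd. A subtree of size $2j+4$ attached to the path has entropy $j\ln2$, so $H_n\sim(n/2)\ln2$. Only $\Oh(2^{b(n)})=\Oh(n/(\ln n)^2)$ trees of even size can occur. Hence $F_n\sim n/(2\log_2n)\sim H_n/\ln n$.
\end{proof}

With \eqref{eq:linear}, we obtain $\E(F_n)\ge(1+o(1))h_0n/\ln n$ for $\sigma\in\Lup(\rho)$. This is twice the bound of \cite[Theorem~4.1]{SLW}.

\subsection{Unbalanced sources}

\begin{defi}[\cite{SLW}]
We write $\sigma\in\Lun(\xi,\gamma)$ if there is $c_\sigma\ge1$ such that $\Prob(S_m\ge r)\le\xi(r)$ for all large $m$ and all integers $r$ with $c_\sigma\le r\le\lceil\gamma m\rceil$.
\end{defi}

Theorem~4.10 of \cite{SLW} treats sources in $\Lup(\rho)\cap\Lun(\xi,\gamma)$ under three further conditions. These are $\xi(r)\in\omega(1/r)$, a bound of the form $\sum_{r\le k}\xi(r)\in\Oh(k\xi(k))$, and a bound on the expected number of fringe subtrees of more than polylogarithmic size. The following theorem needs none of them. Under the second, it gives the same order as in \cite{SLW}.

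\begin{theorem}\label{thm:unbalanced}
Let $\sigma\in\Lup(\rho)\cap\Lun(\xi,\gamma)$, and let $k^*\sim(\ln n)/h_0$ be as in \eqref{eq:lowercut}. Then
\[
\E(F_n)\ge\frac{(1+o(1))\,\gamma n}{c_\sigma+\sum_{r=1}^{k^*}\xi(r)}.
\]
\end{theorem}

\begin{proof}
Let $q=\lceil\gamma k^*\rceil$ and $m>k^*$, with $n$ large. Since $\Prob(S_m\ge r)$ decreases in $r$,
\[
\E\min\{S_m,k^*\}\le\frac{k^*}q\sum_{r=1}^q\Prob(S_m\ge r)\le\frac1\gamma\Big(c_\sigma+\sum_{r=1}^{k^*}\xi(r)\Big).
\]
Equation \eqref{eq:identity} with $z=k^*$ gives the claimed bound for $\E(Y_{n,k^*})$. This bound is in $\Omega(n/\ln n)$, so \eqref{eq:lowercut} transfers it to $\E(F_n)$.
\end{proof}

\begin{cor}\label{cor:order}
Let $\sigma\in\Lup(\rho)\cap\Lun(\xi,\gamma)$.
\begin{itemize}
\item[(1)] If $\xi(r)\in o(1/\ln r)$, then $\E(F_n)\sim\E(G_n)$.
\item[(2)] If $\sigma\in\Ls(\vartheta,\gamma)$ with $\vartheta\in\Theta(\xi)$, then $\E(F_n)\in\Theta\big(n/\sum_{r\le\ln n}\xi(r)\big)$.
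\end{itemize}
\end{cor}

\begin{proof}
In (1), the denominator in Theorem~\ref{thm:unbalanced} is in $o(\ln n/\ln\ln n)$, so Theorem~\ref{thm:general} applies. For (2), combine Theorems~\ref{thm:strong} and~\ref{thm:unbalanced}. A partial sum of a positive decreasing sequence changes by at most a constant factor if we omit finitely many terms or multiply its length by a constant.
\end{proof}

\begin{example}
Let $\sigma(i,m-i)$ be proportional to $(i(m-i))^{-2}$, a boundary case excluded from Example~\ref{ex:product}. Then $\Prob(S_m=i)\in\Theta(i^{-2})$ for $i\le m/2$. So $\Prob(S_m\ge r)\in\Theta(1/r)$ for $r\le\lceil m/4\rceil$, and symmetry gives $\sigma\in\Lup(1/2)$. By Corollary~\ref{cor:order},
\[
\E(F_n)\sim\E(G_n)\in\Theta\Big(\frac n{\ln\ln n}\Big).
\]
For $\vartheta,\xi\in\Theta(1/r)$, Theorem~3.14 of \cite{SLW} gives only $\Oh(n)$, and Theorem~4.10 there does not apply.
\end{example}

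\section{Conclusion and Open Problems}

For sources in $\Lup(\rho)$, the number of distinct fringe subtrees is governed by the number of fringe subtrees of probability below $1/n$. For regular sources with a positive entropy rate, a renewal argument turns this principle into a formula with an exact leading constant.

Condition (R3) excludes lattice sources such as the binomial model with $p=1/2$. We expect periodic fluctuations there, and a general theorem describing them would complement Theorem~\ref{thm:regular}. It would also be of interest to characterize the sources with $\E(F_n)\in\Theta(n/\ln n)$ for which $\E(F_n)\sim\E(G_n)$.

\end{document}
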